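\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Turbo codes: a short proof of the stability threshold.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Montanari found that the mean field equation of turbo decoding has a no-error
fixed point for recursive codes, and computed its local stability threshold.
We give a short, self-contained proof of this result for the full nonlinear
equation. It holds at every positive temperature, for real couplings with
positive means and exponentially small negative tails; the distance from the
fixed point is measured by a fractional moment. The same argument gives the
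velocity of the fields when a specified moment is initially small. It uses
neither replicas nor the solution of the polymer problem on a tree.
\end{abstract}

\section{Introduction.}

A turbo code \cite{BGT} joins two convolutional codes through a permutation
and is decoded iteratively. Montanari and Sourlas \cite{MS} wrote these codes
as disordered spin models. Montanari \cite{M} then studied a ``mean field''
equation for the decoder, known in coding theory as density evolution. His
main result is that recursive codes have a no-error fixed point, whose local
stability is decided by the sign of an explicit velocity $c(\beta)$.

The derivation in Ref.~\cite{M} classifies the lowest excitations by means of
finite field theory and discards all the others. The resulting linear equation
describes directed polymers on a tree. Its growth rate is obtained from the
freezing transition of that model \cite{DS,BPP}, with different arguments on
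the two sides of the transition. The discarded terms are not estimated. A
second derivation of the same threshold uses replicas.

For symmetric channels and matched decoding ($\beta=1$), stability conditions
are now textbook material; see Ref.~\cite[Ch.~6]{RU} for turbo codes.
Sufficiency is usually obtained from a recursion for the Bhattacharyya
parameter, as in Refs.~\cite{BRU,LTZC}. The standard proof of necessity, given
for Gallager codes in Ref.~\cite{RSU}, compares the messages with those of an
erasure channel. That comparison relies on the symmetry of the messages
\cite{BRU}, which is lost at other temperatures. We know of no earlier proof
for the nonlinear equation in the generality of Ref.~\cite{M}.

Our proof has two steps. First, one count of clusters of flipped spins bounds
a decoding step from above and from below. Second, the lower bound keeps one
small, fixed level of the Laplace transform moving at any prescribed velocity
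below $c(\beta)$. Since the level is fixed, a crude additive estimate of the
nonlinear terms suffices. Instability and the value of the velocity then follow
from the same lemma, and the two sides of the freezing transition need not be
distinguished. No tree, martingale or comparison of channels enters, and the
algebra reduces to B\'ezout's identity and the order of an element in a finite
group.

The tools are classical, and we prove what we use. The upper bound is a Peierls
argument, or in coding terms a union bound over error events \cite{V}. The
Laplace transform is used as in Ref.~\cite{DS}, and the exponential tilt is that
of Cram\'er and Chernoff \cite{C}. Linearizing over a fixed number of steps and
then iterating is a device of Refs.~\cite{B,W,RSU}.

Let us define the model. A chain consists of spins
$\sigma_1,\dots,\sigma_N=\pm1$, with $\sigma_i=+1$ for $i\le0$, and has energy
\begin{equation}\label{H}
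H(\sigma)=-\sum_{i=1}^N J_i\,\epsilon_i(\sigma)-\sum_{i=1}^N h_i\,\eta_i(\sigma).
\end{equation}
Here $\epsilon_i=\prod_j\sigma_{i-j}^{\kappa(j;1)}$ and
$\eta_i=\prod_j\sigma_{i-j}^{\kappa(j;2)}$ are specified by two polynomials
$g_n(x)=\sum_j\kappa(j;n)x^j$ over $\mathbb Z_2$, with $g_n(0)=1$. The model is
\emph{recursive} if $g_1$ does not divide $g_2$. The turbo code consists of two
such chains at inverse temperature $\beta\in(0,\infty)$, subject to
$\epsilon_{\rho(i)}(\sigma^{(1)})=\epsilon_i(\sigma^{(2)})$ for a uniformly
random permutation $\rho$.

All couplings are real and independent, the $J$'s having one law and the $h$'s
another. Put
\[
A_j=e^{-2\beta J_j},\qquad B_j=e^{-2\beta h_j},\qquad
a(s)=\E A_j^s,\qquad b(s)=\E B_j^s .
\]
Call $s\in(0,1]$ \emph{admissible} if $a(s)<\infty$ and $b(s)<1$. We assume
throughout that an admissible exponent exists; otherwise the velocity of
Ref.~\cite{M} is not finite. One exists if $\E h>0$ and the negative tails of
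$J$ and $h$ are exponentially small.

Section \ref{sec:eq} states the theorem. Section \ref{sec:step} bounds one
decoding step, and Section \ref{sec:stab} completes the proof and works out
examples. Section \ref{sec:spin} shows that at low noise the two-chain model
itself has a no-error phase. Two lemmas are proved in Appendices
\ref{app:count} and \ref{app:front}.

\section{The mean field equation and its threshold.}\label{sec:eq}

We identify a set of sites $G$ with the polynomial $\sum_{j\in G}x^j$. If $G$
is the set of flipped spins, then the sites with $\epsilon_j=-1$ and those with
$\eta_j=-1$ form the sets
\[
u(G)=g_1G,\qquad p(G)=g_2G\pmod{x^{N+1}} .
\]
A polynomial with constant term $1$ is invertible modulo $x^{N+1}$. Hence
$G\mapsto u(G)$ is a bijection. For the same reason a common factor of $g_1$
and $g_2$ can be absorbed into $G$, so \emph{we take $g_1$ and $g_2$ coprime}.
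Recursive then means $g_1\ne1$. We set $r=\max(\deg g_1,\deg g_2)$.

The decoder applies a field $\Gamma_j$ to each $\epsilon_j$. In terms of
$X_j=e^{-2\beta\Gamma_j}\in[0,\infty)$, the weight of a configuration and the
outgoing message at site $i$ are
\begin{equation}\label{Y}
W(G)=\prod_{j\in u(G)}A_jX_j\prod_{j\in p(G)}B_j,\qquad
Y_i=\frac{Z_i^-}{Z_i^+}.
\end{equation}
Here $Z_i^-$ and $Z_i^+$ are the sums of $W(G)$ over $i\in u(G)$ and over
$i\notin u(G)$, and \emph{$X_i$ is set equal to $1$}. Notice that
$Z_i^+\ge W(\varnothing)=1$. The mean field equation of Ref.~\cite{M} is the
following rule. Take the $X_j$ independent with law $Q_t$, and independent of
the couplings. Then $Q_{t+1}$ is the law of $Y_i$ at a uniformly chosen site,
as $N\to\infty$.

We allow $Q_{t+1}$ to be any weak limit point, and call the sequence $(Q_t)$ a
\emph{trajectory}. Only the \emph{bulk} sites $\sqrt N<i<N-\sqrt N$ matter in
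the limit, and our estimates are uniform over them. With $X(t)$ of law $Q_t$,
we write
\[
\mu_t=\E X(t)^s,\qquad F_t(\theta)=1-\E e^{-\theta X(t)} .
\]
The no-error state is $\delta_0$, and $\mu_t$ measures the distance from it.
In particular $\mu_t$ bounds the fraction $\PP(X(t)\ge1)$ of non-positive
fields.

Suppose that the model is recursive. Let $\omega$ be the order of $x$ in the
group of units of the finite ring $\mathbb Z_2[x]/(g_1)$. By coprimality,
\begin{equation}\label{period}
(1+x^n)\,g_2/g_1\ \text{ is a polynomial if and only if }\ \omega\mid n .
\end{equation}
Let $d_m$ be the number of terms of this polynomial when $n=m\omega$. For a
bulk site $i$, a fixed integer $m\ne0$ and $N$ large, define
\[
G_m=\frac{x^i+x^{i+m\omega}}{g_1},\qquad
T_m=A_iA_{i+m\omega}\prod_{j\in p(G_m)}B_j>0,
\]
so that $W(G_m)=T_mX_{i+m\omega}$. The joint law of finitely many $T_m$ does not
depend on $i$ or $N$. Finally let
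\begin{equation}\label{c}
\phi(s)=\sum_{m\ne0}\E T_m^s=2a(s)^2\sum_{m\ge1}b(s)^{d_m},\qquad
c(\beta)=\min_{0<s\le1}\frac{\log\phi(s)}{\beta s}.
\end{equation}
The minimum is attained because $\phi$ is lower semicontinuous on $[0,1]$ and
$\phi(0)=\infty$. In the notation of Ref.~\cite{M}, the quantity minimized is
$v(s\beta)$ and the minimum is $v(\min(\beta,\beta_c))$.

\begin{theorem}\label{main}
The law $\delta_0$ is a fixed point of the mean field equation if and only if
the model is recursive. For a recursive model the following holds.
\begin{itemize}
\item[(i)] Let $c(\beta)<0$, and take any $s\in(0,1]$ with $\phi(s)<1$. There is
an $\varepsilon>0$ such that, on every trajectory with $\mu_0\le\varepsilon$,
$\mu_t$ decreases to zero exponentially fast.
\item[(ii)] If moreover $s$ attains the minimum in Eq.~\eqref{c} and
$Q_0\ne\delta_0$, then $(\beta t)^{-1}\log X(t)\to c(\beta)$ in probability.
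\item[(iii)] Let $c(\beta)>0$, and take any admissible $s$. There is an
$\varepsilon>0$ such that every trajectory with $Q_0\ne\delta_0$ has
$\mu_t>\varepsilon$ for infinitely many $t$.
\end{itemize}
\end{theorem}

Ref.~\cite{M} counts the borderline case $c(\beta)=0$ as unstable. This is not
true in general, as an example in Section \ref{sec:stab} shows.

We close this section by checking that trajectories exist and that
\begin{equation}\label{pos}
Q_0\ne\delta_0\quad\Longrightarrow\quad 0<X(t)<\infty\ \text{ almost surely,
for all }t\ge1 .
\end{equation}
The map $G\mapsto G+G_m$ pairs the terms of $Z_i^+$ with those of $Z_i^-$. It
inserts or removes each factor of $W(G_m)$. So, if $X_{i+m\omega}>0$, then
$|\log Y_i|$ is at most the sum of the absolute logarithms of these factors.
Some $m\in\{1,\dots,M\}$ has $X_{i+m\omega}>0$ with probability
$1-Q_t(\{0\})^M$. Thus $\log Y_i$ is tight whenever $Q_t\ne\delta_0$, which
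proves the claim. The case $Q_t=\delta_0$ is computed in Section
\ref{sec:stab}.

\section{One step of the decoding algorithm.}\label{sec:step}

Fix a recursive model and an admissible $s$. Write $a=a(s)$, $b=b(s)$ and
\[
K=\sum_{\ell\ge0}b^{\lfloor \ell/(2r+1)\rfloor}=\frac{2r+1}{1-b}.
\]
A \emph{cluster} is a non-empty configuration $\gamma$ whose consecutive
elements differ by at most $r$. Its \emph{span} is
$I(\gamma)=[\min\gamma,\max\gamma+r]\cap[1,N]$, which contains $u(\gamma)$ and
$p(\gamma)$. Cutting a configuration wherever consecutive elements differ by
more than $r$ splits it into clusters with disjoint spans. Its weight is the
product of their weights. The following count is proved in Appendix
\ref{app:count}.

\begin{lemma}\label{count}
An interval of $\ell$ sites in $I(\gamma)$ which avoids $u(\gamma)$ contains at
least $\lfloor\ell/(2r+1)\rfloor$ sites of $p(\gamma)$. Consequently, for every
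site $i$ and every $k\ge1$,
\[
\sum_{\gamma:\ i\in I(\gamma),\ |u(\gamma)|=k}b^{|p(\gamma)|}\le kK^k .
\]
\end{lemma}

It gives the two inequalities on which the rest of the proof is based.

\begin{lemma}\label{step}
Suppose that $Ka\mu_t\le1/2$. Then, for all $M\ge1$ and $\theta>0$,
\begin{align}
\mu_{t+1}&\le\phi(s)\,\mu_t+8(Ka)^3\mu_t^2,\label{up}\\
F_{t+1}(\theta)&\ge1-\E\exp\Big\{-\sum_{0<|m|\le M}F_t(\theta T_m)\Big\}
-C_M\,\mu_t,\label{low}
\end{align}
where $C_M=4Ka\,(2M\omega+r+1)$.
\end{lemma}

\begin{proof}
In a configuration counted by $Z_i^-$, exactly one cluster $\gamma$ has
$i\in u(\gamma)$. Removing it leaves a configuration counted by $Z_i^+$. Using
also $(y+y')^s\le y^s+y'^s$, we get
\begin{equation}\label{peierls}
Y_i\le\sum_{\gamma:\ i\in u(\gamma)}W(\gamma),\qquad
\E Y_i^s\le\sum_{k\ge1}a^k\mu_t^{k-1}
\sum_{\gamma:\ i\in u(\gamma),\ |u(\gamma)|=k}b^{|p(\gamma)|}.
\end{equation}
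Let $N\to\infty$. The term $k=1$ tends to zero, because $g_2/g_1$ is an infinite
series. For $k=2$ write $u(\gamma)=\{i,i+n\}$. By Eq.~\eqref{period},
$b^{|p(\gamma)|}$ tends to $b^{d_m}$ if $|n|=m\omega$, and to zero otherwise. By
Lemma \ref{count} it is at most $b^{\lfloor(|n|-1)/(2r+1)\rfloor}$, which is
summable in $n$. So the term $k=2$ is at most $\phi(s)\mu_t+o(1)$. The remaining
terms add up to at most
$\sum_{k\ge3}k(Ka)^k\mu_t^{k-1}\le8(Ka)^3\mu_t^2$. Fatou's lemma gives
Eq.~\eqref{up}.

For the lower bound take the window $\Lambda=[i-M\omega,\,i+M\omega+r]$. It
contains $u(G_m)$ and $p(G_m)$ for $0<|m|\le M$. Let $Z_0$ be the total weight of
the configurations in which no cluster has a span meeting $\Lambda$. Let $R$ be
the total weight of the clusters whose span meets $\Lambda$ and which have
$i\notin u(\gamma)$. Adding one of the $G_m$ to a configuration counted by $Z_0$
gives distinct terms of $Z_i^-$. Every term of $Z_i^+$ consists of a
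configuration counted by $Z_0$ and a set of clusters counted by $R$. Since
$\prod(1+W(\gamma))\le e^R$, we find
\[
Z_i^-\ge Z_0L,\qquad Z_i^+\le Z_0\,e^R,\qquad\text{where}\quad
L=\sum_{0<|m|\le M}T_mX_{i+m\omega}.
\]
Thus $Y_i\ge e^{-R}L$. The function $y\mapsto\exp(-e^y)$ is $1$-Lipschitz with
values in $[0,1]$, so
\[
e^{-\theta Y_i}\le e^{-\theta L}+\min(1,R)\le e^{-\theta L}+R^s .
\]
Lemma \ref{count} gives
$\E R^s\le|\Lambda|\sum_{k\ge1}k(Ka\mu_t)^k\le C_M\mu_t$. Given the couplings,
the mean of $e^{-\theta L}$ is
$\prod_m(1-F_t(\theta T_m))\le\exp\{-\sum_mF_t(\theta T_m)\}$. This proves
Eq.~\eqref{low}.
\end{proof}

\section{The stability of the no-error solution.}\label{sec:stab}

The next lemma says that, near $\delta_0$, the law of $\log X(t)$ cannot fall
entirely behind a front of velocity smaller than $\beta c(\beta)$. It is deduced
from Eq.~\eqref{low} in Appendix \ref{app:front}.

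\begin{lemma}\label{front}
Let the model be recursive, $s$ admissible and $\lambda<\beta c(\beta)$. There is
an $\varepsilon>0$ with the following property. If $Q_0\ne\delta_0$ and
$\mu_t\le\varepsilon$ for all large $t$, then
$\liminf_{t\to\infty}F_t(e^{-\lambda t})>0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
If $Q_t=\delta_0$, then $Y_i=A_i\prod_jB_j$, where $j\le N$ runs over the
exponents of the series $x^ig_2/g_1$. In the recursive case their number
diverges, so $\E Y_i^s\to0$. In the non-recursive case their number is constant
in the bulk, and $Y_i$ is a positive variable with a fixed law. This proves the
first assertion.

(i) Since $\phi(s)<1$, the exponent $s$ is admissible. Choose $\varepsilon$ with
$Ka\varepsilon\le1/2$ and $\phi(s)+8(Ka)^3\varepsilon<1$, and iterate
Eq.~\eqref{up}.

(ii) As $\mu_t\to0$, Eq.~\eqref{up} gives
$\mu_t\le\phi(s)^te^{o(t)}=e^{s\beta c(\beta)t+o(t)}$. By Markov's inequality,
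$\PP(X(t)>e^{\lambda t})\to0$ for every $\lambda>\beta c(\beta)$.

Now let $\lambda'<\lambda<\beta c(\beta)$. By Lemma \ref{front}, there is an
$\alpha>0$ such that $F_t(e^{-\lambda t})\ge\alpha$ for large $t$. For each $m$
we have $e^{-\lambda'(t+1)}T_m\ge e^{-\lambda t}$ with probability tending to
one. Hence Eq.~\eqref{low} yields
\[
\liminf_{t\to\infty}F_{t+1}(e^{-\lambda'(t+1)})\ge1-e^{-2M\alpha}.
\]
Since $M$ is arbitrary, $F_t(e^{-\lambda't})\to1$. Therefore
$\PP(X(t)\le e^{\lambda't})\to0$.

(iii) Choose $0<\lambda<\beta c(\beta)$ and take $\varepsilon$ from Lemma
\ref{front}. If $\mu_t\le\varepsilon$ for all large $t$, the inequality
$1-e^{-y}\le y^s$ gives $F_t(e^{-\lambda t})\le e^{-s\lambda t}\varepsilon\to0$.
This contradicts the lemma.
\end{proof}

Let us recover the explicit formulae of Ref.~\cite{M}. If $\deg g_2\le\omega$,
we can write $(1+x^\omega)g_2/g_1=f_0+x^\omega f_1$, with $f_0$ and $f_1$ of
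degree less than $\omega$. Multiplication by
$1+x^\omega+\dots+x^{(m-1)\omega}$ produces the blocks
$f_0,f_0+f_1,\dots,f_0+f_1,f_1$. So $d_m=d_1+(m-1)d'$, where $d'$ is the number
of terms of $f_0+f_1$, and for admissible $s$
\[
\phi(s)=\frac{2a(s)^2\,b(s)^{d_1}}{1-b(s)^{d'}} .
\]

For a symmetric channel $P(y|\pm)$ decoded at $\beta=1$, both $a(s)$ and $b(s)$
have the form $\int P(y|+)^{1-s}P(y|-)^s\,dy$. They are convex and invariant
under $s\mapsto1-s$, hence smallest at $s=1/2$. Thus $c(1)$ has the sign of
$\phi(1/2)-1$. For the gaussian channel of Ref.~\cite{M}, with noise variance
$w^2$, one has $a(1/2)^2=b(1/2)=z$, where $z=e^{-1/(2w^2)}$.
\begin{itemize}
\item[(a)] For $g_1=1+x$ and $g_2=1$ we have $\omega=1$ and $d_m=m$. The
threshold is $2z^2=1-z$, that is $w^2=1/\log4$.
\item[(b)] For $g_1=1+x+x^2$ and $g_2=1+x^2$ we have $\omega=3$ and $d_m=2m+2$.
The threshold is $2z^5+z^2=1$.
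\item[(c)] For $g_1=1+x+x^2+x^3+x^4$ and $g_2=1+x^4$ we have $\omega=5$. The
weights and the threshold are those of (b).
\end{itemize}

Model (a) is stable at its threshold, where $c(1)=0$ and $\phi(1/2)=1$. Indeed
its clusters are runs of flipped spins, so Eq.~\eqref{peierls} has no terms with
$k\ge3$. Take $s=1/2$, and apply
$\sqrt{y+y'}\le\sqrt y+\sqrt{y'}-\frac12\sqrt{\min(y,y')}$ to the weights of
$G_1$ and $G_{-1}$. The proof of Eq.~\eqref{up} then gives
\[
\mu_{t+1}\le\mu_t-\tfrac12\,\E\sqrt{\min(T_1X,\,T_{-1}X')},
\]
where $X$ and $X'$ have law $Q_t$ and are independent of each other and of
$T_{\pm1}$. If $\mu_0<\infty$, then $\mu_t$ never increases and the subtracted
terms are summable. Hence $X(t)\to0$ in probability.

\section{The no-error phase at low noise.}\label{sec:spin}

Theorem \ref{main} is local and concerns the mean field equation. At low noise
Lemma \ref{count} removes both restrictions. The argument for the two-chain
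model is the usual union bound over the permutation \cite{BM,JM}.

\begin{proposition}\label{phase}
Let the model be recursive, with $Ka\le1/20$ for some admissible $s$. Then every
trajectory starting from zero fields, $Q_0=\delta_1$, converges to $\delta_0$.
Moreover, in the two-chain model the mean number of sites with
$\epsilon_i(\sigma^{(1)})=-1$ is less than $3$ for every $N$.
\end{proposition}

The error probability per bit of the estimate
$\operatorname{sign}\langle\epsilon_i\rangle$ is then at most $6/N$. For the
gaussian channel at $\beta=1$ the hypothesis holds for all small $w$.

\begin{proof}
We use $\sum_{k\ge2}ky^k\le6y^2$ for $0\le y\le1/2$. Applying Lemma \ref{count}
to all the terms $k\ge2$ of Eq.~\eqref{peierls} gives
$\mu_{t+1}\le6(Ka)^2\mu_t$ whenever $\mu_t\le1$. This proves the first claim.

Let $S_k$ be the sum of $b^{|p(G)|}$ over all configurations with $|u(G)|=k$. A
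cluster with $u(\gamma)=\{j\}$ has span $[j,N]$, because the untruncated
polynomial $g_1\gamma$ has at least two terms. By Lemma \ref{count}, the sum of
$b^{|p(\gamma)|}$ over such clusters is at most $K$. For $0<Ky\le1/2$ we
therefore have
\[
S_k\,y^k\le\exp\sum_\gamma y^{|u(\gamma)|}b^{|p(\gamma)|}
\le\exp\{Ky+6N(Ky)^2\}.
\]
The choice $Ky=\frac12\sqrt{k/N}$ gives $S_k\le(2e^2K)^k(N/k)^{k/2}$ for
$1\le k\le N$.

The Gibbs probability of a pair of configurations is at most one, and at most
its weight relative to the unflipped pair. It is thus at most the $s$-th power
of that weight. Average over the couplings and over $\rho$, and use
$\binom Nk\ge(N/k)^k$. The probability that $|u|=k$ is then at most
$a^{2k}S_k^2/\binom Nk\le(2e^2Ka)^{2k}\le0.55^k$. Finally
$\sum_kk\,0.55^k<3$.
\end{proof}

\section{Conclusion.}

The threshold and the velocity follow from the two inequalities \eqref{up} and
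\eqref{low}, which hold for the nonlinear equation and require no symmetry of
the channel. We have taken the mean field equation as the description of the
decoder. We have not considered the limiting shape of the front, nor the case
$c(\beta)=0$ beyond example (a). As in Ref.~\cite{M}, the threshold is a local
one: it need not be the noise level up to which decoding from zero fields
succeeds.

\appendix

\section{Counting clusters.}\label{app:count}

\begin{proof}[Proof of Lemma \ref{count}]
By B\'ezout's identity, $q_1g_1+q_2g_2=1$ for some polynomials $q_1,q_2$ of
degree at most $r$. Hence $\gamma=q_1u(\gamma)+q_2p(\gamma)$ modulo $x^{N+1}$.
So, for each $j\in\gamma$, the interval $[j-r,j]$ meets $u(\gamma)\cup p(\gamma)$.
If $[n-2r,n]\subset I(\gamma)$, then $[n-r,n]$ contains some $j\in\gamma$.
Therefore any $2r+1$ consecutive sites of $I(\gamma)$ meet
$u(\gamma)\cup p(\gamma)$, which gives the first claim.

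Let $i\in I(\gamma)$ and $u(\gamma)=\{j_1<\dots<j_k\}$. Since
$j_1=\min\gamma\le i$, there is a largest $l\in\{1,\dots,k\}$ with $j_l\le i$.
Consider the $l$ intervals $(j_1,j_2),\dots,(j_{l-1},j_l),(j_l,i]$ and the $k-l$
intervals $(i,j_{l+1}),(j_{l+1},j_{l+2}),\dots,(j_{k-1},j_k)$. They are disjoint,
lie in $I(\gamma)$ and avoid $u(\gamma)$. If their sizes are
$\ell_1,\dots,\ell_k\ge0$, the first claim gives
$b^{|p(\gamma)|}\le\prod_nb^{\lfloor\ell_n/(2r+1)\rfloor}$. The numbers
$l,\ell_1,\dots,\ell_k$ determine $u(\gamma)$, and hence $\gamma$. Summing over
them gives $kK^k$.
\end{proof}

\section{On the motion of the front.}\label{app:front}

\begin{proof}[Proof of Lemma \ref{front}]
Put $\psi(y)=\min(1,y)$ and $\LL f(y)=\sum_{0<|m|\le M}\E f(yT_m)$. The function
$F_t$ is non-decreasing and concave, with $F_t(0)=0$, so
\begin{equation}\label{concave}
F_t(\theta y)\ge F_t(\theta)\,\psi(y).
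\end{equation}

\emph{Step 1: there are $M,n\ge1$ with $\LL^n\psi(e^{-\lambda n})\ge2$.}
Let $\nu_M$ be the sum over $0<|m|\le M$ of the laws of $\log T_m-\lambda$,
restricted to $[-M,M]$. As $M$ grows, the smooth functions
$\phi_M(q)=\int e^{q\xi}\,\nu_M(d\xi)$ increase to $e^{-\lambda q}\phi(q)$. This
limit exceeds $1$ at every $q\in[0,1]$, because $\lambda<\beta c(\beta)$ and
$\phi(0)=\infty$. By compactness we can fix $M$ with
$\chi=\min_{[0,1]}\phi_M>1$. Let $q$ be a minimizer.

Let $S$ be the sum of $n$ independent variables with law
$\chi^{-1}e^{q\xi}\nu_M(d\xi)$. Its mean $n\phi_M'(q)/\chi$ can be positive only
if $q=0$, and negative only if $q=1$. So the $1$-Lipschitz function
$V(y)=\max(qy,(q-1)y)$ vanishes at $\E S$, and
$\E V(S)\le\E|S-\E S|\le M\sqrt n$. By Jensen's inequality,
\[
\LL^n\psi(e^{-\lambda n})\ge\int\psi(e^{\xi_1+\dots+\xi_n})\,d\nu_M^{\otimes n}
=\chi^n\,\E e^{-V(S)}\ge\chi^ne^{-M\sqrt n},
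\]
which is at least $2$ for large $n$. Fix such an $n$.

\emph{Step 2: a small level of $F_t$ is carried forward.}
Define $D_0=0$ and $D_{k+1}=2MD_k+(2M)^{2k+2}+1$, and put $\alpha=1/D_n<1$.
Choose $\varepsilon>0$ with $Ka\varepsilon\le1/2$ and
$C_M\varepsilon\le\alpha^2$. Let $\mu_t\le\varepsilon$ for all $t\ge t_0\ge1$.
We claim that, if $t\ge t_0$ and $F_t(\theta)\ge\alpha$, then
\begin{equation}\label{induction}
F_{t+k}(\theta y)\ge\alpha\,\LL^k\psi(y)-D_k\alpha^2\qquad(k\ge0,\ y>0).
\end{equation}
For $k=0$ this follows from Eq.~\eqref{concave}. Suppose that it holds for $k$,
and put $U=\alpha\sum_m\LL^k\psi(yT_m)$. Then $0\le U\le(2M)^{k+1}\alpha$ and
$\sum_mF_{t+k}(\theta yT_m)\ge U-2MD_k\alpha^2$. On $[0,\infty)$ the function
$1-e^{-v}$ is increasing, $1$-Lipschitz and at least $v-v^2$. So Eq.~\eqref{low}
gives
\[
F_{t+k+1}(\theta y)\ge\E(U-U^2)-2MD_k\alpha^2-\alpha^2
\ge\alpha\,\LL^{k+1}\psi(y)-D_{k+1}\alpha^2,
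\]
which proves the claim. Taking $k=n$ and $y=e^{-\lambda n}$ in
Eq.~\eqref{induction}, we obtain
\begin{equation}\label{carry}
F_t(\theta)\ge\alpha\quad\Longrightarrow\quad
F_{t+n}(\theta e^{-\lambda n})\ge2\alpha-\alpha=\alpha\qquad(t\ge t_0).
\end{equation}

By Eq.~\eqref{pos}, $F_t(\theta)\to1$ as $\theta\to\infty$ for each $t\ge1$. So
some $\theta\ge1$ satisfies $F_t(\theta e^{-\lambda t})\ge\alpha$ for
$t_0\le t<t_0+n$. By Eq.~\eqref{carry} the same inequality holds for all
$t\ge t_0$. Equation \eqref{concave} then gives
$F_t(e^{-\lambda t})\ge\alpha/\theta$ for all $t\ge t_0$.
\end{proof}

\end{document}
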